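# TWO-LAYER ReLU NETWORKS BECOME LINEAR ENSEMBLES ON ALMOST EVERY DATASET

Claude

*Autonomous unpublished manuscript*

We describe the late phase of gradient flow for two-layer ReLU networks without structural assumptions on the data. For almost every dataset, every width and every trajectory that fits the labels, each neuron either converges or has its activation pattern frozen from some finite time on. The diverging neurons approach directions from a finite list that depends only on the data, and each grows like an exact power of $\log t$. They form an ensemble of linear subnetworks, which converges in direction to a global maximiser of its own margin at a rate polynomial in $1/\log t$.

The proof shows that the normalised loss derivatives converge. Their limit defines a piecewise linear function on the sphere, whose critical points give the neuron directions and whose critical values give the growth exponents.

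## 1 INTRODUCTION

Which classifier does a ReLU network learn? For linear models the corresponding question has a detailed answer. Gradient methods find the max-margin separator, and the speed at which they do so is known (Soudry et al., 2018). In linear networks, all first-layer neurons align with this separator (Ji & Telgarsky, 2019).

For ReLU networks on general data, much less is known. Once the labels are fitted, the parameters converge in direction to a KKT point of a nonconvex margin problem (Lyu & Li, 2020; Ji & Telgarsky, 2020). These results give no rate for the direction. They do not say whether neurons stop switching on and off, or what happens to neurons that grow more slowly than the network as a whole.

Phuong & Lampert (2021) obtained a far more explicit picture for orthogonally separable data and small initialisation. Activation patterns become fixed, the network splits into linear subnetworks, and the neurons gather along two canonical max-margin directions. They closed with the hope that this reduction to linear networks would extend to harder datasets. Their argument uses the sign of every inner product between inputs, and in general no such sign structure is available.

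We show that the reduction nevertheless holds on almost every dataset. For any width, and any initialisation from which the labels are eventually fitted, we

- prove that every diverging neuron has a frozen activation pattern after a finite time, and that every other neuron converges,

- identify a finite, data-dependent list of canonical neurons, each with its own growth exponent,

- prove that the limit globally solves a convex max-margin problem for the frozen ensemble, and is approached at rate $(\log t)^{-c}$.

The main difficulty is circular. Activation patterns can be controlled once the relative weights of the examples in the gradient have converged, but these weights react ever more sharply to changes of activation. We resolve this with a Lyapunov function that couples the two. A second difficulty is that we cannot assume the limit to be an isolated or nondegenerate solution. A dimension count provides a weaker property that suffices.

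## 2 SETTING AND ASSUMPTIONS

The training data are $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $i\in[n]$, and $X\in\mathbb R^{d\times n}$ has the inputs as columns.

**Almost every dataset.** The labels, $n$ and $d$ are arbitrary. We exclude a Lebesgue-null set of matrices $X$, which does not depend on the width or the initialisation.

**Network and loss.** With $\rho(z)=\max\{z,0\}$ and $\theta=(a_j,w_j)_{j\in[p]}$, let

$$f_\theta(x)=\sum_{j=1}^p a_j\rho(w_j^\top x),\qquad q_i=y_if_\theta(x_i),\qquad \ell(\theta)=\sum_{i=1}^n\log(1+e^{-q_i}).$$

The weight of example $i$ in the gradient is $\mu_i=1/(1+e^{q_i})$.

**Gates.** Let $\partial\rho(z)$ equal $\{0\}$, $[0,1]$ or $\{1\}$ according as $z<0$, $z=0$ or $z>0$. The admissible gates at $w$ form the set $\Gamma(w)=\prod_i\partial\rho(w^\top x_i)$. For $\lambda\in\mathbb R^n$, define

$$G_\lambda(w)=\sum_i\lambda_iy_i\rho(w^\top x_i),\qquad g_\lambda(\kappa)=\sum_i\lambda_iy_i\kappa_ix_i. \tag{1}$$

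Then $G_\lambda(w)=w^\top g_\lambda(\kappa)$ for every $\kappa\in\Gamma(w)$.

**Gradient flow.** A trajectory is a locally absolutely continuous curve with $\dot\theta\in-\partial\ell(\theta)$ for almost all $t\ge0$, where $\partial$ is the Clarke subdifferential. Uniqueness is not assumed. By the Clarke calculus rules, there are measurable gates $\kappa_j(t)\in\Gamma(w_j(t))$ with

$$\dot a_j=G_\mu(w_j),\qquad \dot w_j=a_j\,g_\mu(\kappa_j). \tag{2}$$

In particular $a_j^2-\|w_j\|^2$ is constant. A neuron is *balanced* if this constant is zero.

**Fitting trajectories.** A trajectory *fits* if $\ell(\theta(t_0))<\log2$ for some $t_0$. We use three published facts about such trajectories.

- **(F1)** $\|\theta\|\to\infty$. After $t_0$, the quantity $-\log(e^{\ell}-1)/\|\theta\|^2$, which is at most $\min_iq_i/\|\theta\|^2$, is positive and nondecreasing (Lyu & Li, 2020, Theorem A.7).
- **(F2)** $\hat\theta=\theta/\|\theta\|$ has a limit $\hat\theta^*$ (Ji & Telgarsky, 2020, Theorem 3.1).
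- **(F3)** A positive multiple of $\hat\theta^*$ is a KKT point of $\min\frac12\|\theta\|^2$ subject to $q_i\ge1$ for all $i$ (Lyu & Li, 2020, Theorem A.8).

## 3 MAIN RESULT

Call a pair $(s,u)\in\{\pm1\}\times\mathbb S^{d-1}$ *$\lambda$-critical with value $\alpha$* if

$$s\,g_\lambda(\kappa)=\alpha u\quad\text{for some }\kappa\in\Gamma(u). \tag{3}$$

Thus $u$ is a critical point of $G_\lambda$ on the sphere, and $\alpha=sG_\lambda(u)$. Each $\lambda$ has only finitely many critical pairs of nonzero value (Lemma A.1).

**Theorem 1.** *For almost every dataset there is a finite set $\mathcal D\subset\mathbb R^n_+\setminus\{0\}$ with the following property. For every width and every fitting trajectory, there is $\lambda^*\in\mathcal D$ such that:*

1. *(Dual convergence.) $\mu(t)/\|\mu(t)\|_1\to\lambda^*/\|\lambda^*\|_1$.*

2. *(Canonical neurons.) Let $\mathcal J$ be the set of neurons that do not converge to a finite limit. For each $j\in\mathcal J$ there are $C_j>0$ and a $\lambda^*$-critical pair $(s_j,u_j^*)$ with value $\alpha_j\in(0,1]$ such that*
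$$\frac{(a_j(t),w_j(t))}{(\log t)^{\alpha_j/2}}\to C_j\,(s_j,u_j^*). \tag{4}$$

3. *(Freezing.) There are $T<\infty$ and constant gates $\kappa^*_{ji}\in[0,1]$ such that, for all $j\in\mathcal J$ and $i\in[n]$,*
$$\rho(w_j(t)^\top x_i)=\kappa^*_{ji}\,w_j(t)^\top x_i\qquad\text{for all }t\ge T. \tag{5}$$
*The same holds for every balanced neuron outside $\mathcal J$ and every $i$ with $\lambda_i^*>0$.*

4. *(Max-margin.) The limits $v_j^*=\lim_{t\to\infty}|a_j|w_j/\log t$, $j\in\mathcal J$, form a global minimiser of the convex problem*
$$\min_{v}\sum_{j\in\mathcal J}\|v_j\|\quad\text{subject to}\quad y_i\sum_{j\in\mathcal J}s_j\kappa^*_{ji}\,v_j^\top x_i\ge1\ \text{ for }i\in[n]. \tag{6}$$

5. *(Rate.) $\|\hat\theta(t)-\hat\theta^*\|=O((\log t)^{-c})$ for some $c>0$.*

We call the examples with $\lambda_i^*>0$ *support examples*.

From time $T$ on, the network's output on the training set is that of a fixed ensemble of linear subnetworks, plus a term that converges to a constant. A gate strictly between 0 and 1 means that the neuron stays exactly on the hyperplane $x_i^\perp$.

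The possible directions and exponents in (4) form a finite list, which does not grow with the width. Neurons with $\alpha_j=1$ make up the limiting classifier,

$$f_{\theta(t)}(x)/\log t\to\sum_{j\in\mathcal J}s_j\rho(v_j^{*\top}x).$$

Neurons with $\alpha_j<1$ are invisible in $\hat\theta^*$, but obey the same law.

For standard initialisation, the fitting assumption follows from sufficient width.

**Corollary 1.** *Let $d\ge2$, fix $\sigma_1,\sigma_2>0$, and initialise $w_j\sim\mathcal N(0,\sigma_1^2I)$ and $a_j\sim\mathcal N(0,\sigma_2^2/p)$ independently. For almost every dataset, with probability tending to one as $p\to\infty$, every trajectory from this initialisation satisfies the conclusions of Theorem 1.*

### 3.1 DISCUSSION OF ASSUMPTIONS

Some datasets must be excluded. Section 5.2 gives one on which parts 2 and 5 both fail.

The theorem has three limits. First, (5) says that a neuron never again crosses a hyperplane. It may still touch and leave one from the same side. Second, we do not prove freezing for a convergent neuron on non-support examples, or on any example if that neuron is unbalanced. Such a neuron can keep switching on $x_i$ only if its limit lies exactly on $x_i^\perp$, and then its output on $x_i$ tends to zero. Third, $T$ and $c$ depend on the trajectory.

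Optimality in (6) is relative to the frozen gates. Optimality over all networks cannot be expected (Vardi et al., 2022).

## 4 PROOF SKETCH

We state six lemmas and deduce the theorem from them. Their full proofs are in Appendix B.

Write $s_j=\operatorname{sign}a_j$ and $u_j=w_j/\|w_j\|$. Define the neuron masses, feature vectors and normalised margins by

$$\omega_j=\frac{2|a_j|\|w_j\|}{\|\theta\|^2},\qquad h(s,u)=\big(sy_i\rho(u^\top x_i)\big)_{i\in[n]},\qquad m=\frac{2q}{\|\theta\|^2}=\sum_j\omega_jh(s_j,u_j).$$

Terms of zero mass are omitted. Let $\gamma=\min_im_i$.

We use $\tau=\log\|\theta\|$ as time and a prime for $d/d\tau$. This is legitimate because $\dot\tau=\mu^\top m>0$ after $t_0$. With $\lambda=\mu/(\mu^\top m)$, equation (2) becomes

$$a_j'=G_\lambda(w_j),\qquad w_j'=a_j\,g_\lambda(\kappa_j). \tag{7}$$

### 4.1 GENERIC DATASETS

**Definition 1.** A *stationary ensemble* consists of finitely many pairs $(s_j,u_j)$, masses $\omega_j>0$ summing to one, and a *dual vector* $\lambda\in\mathbb R^n_+$, such that:

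- $m=\sum_j\omega_jh(s_j,u_j)$ has $\gamma=\min_im_i>0$;
- $\lambda$ is supported on the *tight set* $I_0=\{i:m_i=\gamma\}$;
- every $(s_j,u_j)$ is $\lambda$-critical with value 1.

These conditions imply $\gamma\|\lambda\|_1=\lambda^\top m=1$.

Let $P_u$ be the orthogonal projection onto $\operatorname{span}\{x_i:u^\top x_i=0\}^\perp$. Let $A(s,u)\in\mathbb R^{d\times n}$ have columns $sy_i\mathbb 1\{u^\top x_i>0\}P_ux_i$. This matrix depends only on the *type* $(s,\operatorname{sign}X^\top u)$ of the pair.

**Lemma 1.** *Almost every dataset has the following properties, where (G2)–(G4) hold for every stationary ensemble.*

- **(G1)** *Any $d$ or fewer inputs are linearly independent.*
- **(G2)** *If $\delta$ is supported on $I_0$ and $A(s_j,u_j)\delta=0$ for all $j$, then $\delta=0$.*
- **(G3)** *Let $\mathcal R$ be the span of the vectors $h(s_j,u_j)$ and the basis vectors $e_i$ with $i\notin I_0$. Then $\mathcal R$ contains $e_i$ whenever $\lambda_i=0$, and contains $h(s,u)$ for every $\lambda$-critical pair of value 1.*
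- **(G4)** *If $(s,u)$ is $\lambda$-critical with nonzero value and $\lambda_i=0$, then $u^\top x_i\ne0$.*
- **(G5)** *The set $\mathcal D$ of dual vectors of stationary ensembles is finite.*

Fix such a dataset and a fitting trajectory. By (F1) and (F2), $\omega_j$, $m$ and $\gamma$ have limits $\omega_j^*$, $m^*$ and $\gamma^*>0$. Let $\mathcal J^*=\{j:\omega_j^*>0\}$.

All neurons of $\hat\theta^*$ are balanced. Hence (F3) says that the limits $(s_j,u_j^*,\omega_j^*)$, $j\in\mathcal J^*$, form a stationary ensemble. Denote its dual vector by $\lambda^*$ and its tight set by $I_0$, and let $I=\{i:\lambda_i^*>0\}$.

### 4.2 DUAL CONVERGENCE AND FREEZING

Convergence of $m$ does not by itself control $\lambda$, because the ratios $\lambda_i/\lambda_k$ depend on $e^{2\tau}(m_i-m_k)$. The next lemma is the central step.

**Lemma 2.** *$\lambda(\tau)\to\lambda^*$. This requires only (G1), and (G2) for the limiting ensemble.*

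Each neuron $\phi_j=(a_j,w_j)$ now follows a vanishing perturbation of one fixed system. By (2) and Grönwall's inequality, a neuron is either always zero or never zero. We ignore the former.

**Lemma 3.** *The exponent $\alpha_j=\lim\tau^{-1}\log\|\phi_j\|$ exists and is at most 1. If $\alpha_j\ne0$, then $\phi_j/\|\phi_j\|\to(s_j,u_j^*)/\sqrt2$, where $(s_j,u_j^*)$ is $\lambda^*$-critical with value $\alpha_j$.*

A neuron on the wrong side of a support hyperplane feels a force bounded away from zero. This turns convergence into freezing at a finite time.

**Lemma 4.** *Suppose that $u_j\to u^*$, that $a_j/\|w_j\|$ has a finite nonzero limit of sign $s$, and that $sg_{\lambda^*}(\kappa^*)=\alpha u^*$ with $\kappa^*\in\Gamma(u^*)$. Then eventually $\rho(w_j^\top x_i)=\kappa_i^*w_j^\top x_i$ for all $i\in I$. If $\alpha\neq0$, this holds for all $i\in[n]$.*

### 4.3 RATES

Freezing and (G3) together bound the remaining margin deficit by the squared speed of $\hat\theta$, up to exponentially small terms. This gives exponential convergence in $\tau$.

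**Lemma 5.** *For some $c>0$, $\ \|\hat\theta(\tau)-\hat\theta^*\|+\int_\tau^\infty\|\lambda-\lambda^*\|=O(e^{-c\tau})$.*

**Lemma 6.** *For each neuron, $e^{-\alpha_j\tau}\phi_j$ converges to a nonzero limit $(a^*,w^*)$. If $\alpha_j=0$ and $a^*\ne0$, then $g_{\lambda^*}(\kappa^*)=0$ for some $\kappa^*\in\Gamma(w^*)$.*

### 4.4 PROOF OF THEOREM 1

Take $\mathcal D$ from (G5). Part 1 follows from Lemma 2. Lemma A.2 gives $e^{2\tau}\sim(2/\gamma^*)\log t$, so part 5 follows from Lemma 5.

By Lemma 6, a neuron converges if $\alpha_j\le0$ and diverges otherwise. Together with Lemma 3, this gives part 2.

For $\alpha_j\ne0$, let $\kappa_j^*$ be a gate satisfying (3) for $(s_j,u_j^*)$. Lemma 4 gives (5) on all examples. A balanced neuron with $\alpha_j=0$ has $|a^*|=\|w^*\|>0$, so Lemmas 6 and 4 give (5) on the support examples. This proves part 3.

For part 4, we have $|a_j|w_j=\frac12e^{2\tau}\omega_ju_j$, so $v_j^*=\omega_j^*u_j^*/\gamma^*$. The constraint values of $v^*$ in (6) are $m_i^*/\gamma^*\ge1$, and its cost is $1/\gamma^*=\|\lambda^*\|_1$. For any feasible $v$, multiplying the constraints by $\lambda_i^*$ and summing gives

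$$\|\lambda^*\|_1\le\sum_{j\in\mathcal J}s_jv_j^\top g_{\lambda^*}(\kappa_j^*)=\sum_{j\in\mathcal J}\alpha_jv_j^\top u_j^*\le\sum_{j\in\mathcal J}\|v_j\|.$$

Hence $v^*$ is a global minimiser. $\square$

## 5 EXAMPLES

### 5.1 ORTHOGONALLY SEPARABLE DATA

Suppose that $x_i^\top x_k>0$ within each class and $x_i^\top x_k\le0$ across the two classes. Let $(+1,u)$ be $\lambda^*$-critical with value $\alpha>0$.

Since $G_{\lambda^*}(u)>0$, some positive support example is active. Taking inner products in (3) then shows that all positive examples are active. If a negative example had $\lambda_i^*\kappa_i>0$, then (3) would give $u^\top x_i<0$, contradicting $\kappa_i>0$. Hence $\alpha u=\sum_{y_i=1}\lambda_i^*x_i$. The same argument applies to the negative class.

So there is one canonical neuron per class, and both must have value 1 for the labels to be fitted. Stationarity then reduces to the optimality conditions of the two class-wise max-margin problems. These are the two directions found by Phuong & Lampert (2021).

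### 5.2 FRACTIONAL EXPONENTS AND AN EXCEPTIONAL DATASET

Take unit vectors $x_1,x_2\in\mathbb R^2$ at angle $\varphi\in(\pi/2,2\pi/3]$, both labelled $+1$, and two balanced neurons with $a_j>0$. Start neuron 2 at $w_2=x_1$. It stays on this ray, with $(\log\|w_2\|)'=\lambda_1$. Start neuron 1 on the bisector, with very large norm.

By (F1), $\gamma$ never drops appreciably below $\cos(\varphi/2)\ge1/2$. Neuron 1 must therefore remain active on $x_2$. It also cannot reach $x_1^\perp$, where $\gamma\le\sin\varphi/(1+\sin\varphi)<1/2$. Thus $u_1^*=\lambda_1^*x_1+\lambda_2^*x_2$ is strictly active on both inputs. This forces $\lambda_1^*,\lambda_2^*>0$, and so $m_1^*=m_2^*$.

If $\omega_2^*>0$, then $\lambda_1^*=1$, and $\|u_1^*\|=1$ gives $\lambda_2^*=-2\cos\varphi\le1$. It follows that $u_1^{*\top}x_1\ge u_1^{*\top}x_2$ and $m_1^*>m_2^*$, a contradiction. Hence $\omega_2^*=0$ and $u_1^*$ is the bisector. Properties (G1) and (G2) hold for this ensemble, so Lemma 2 gives

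$$\|w_2(t)\|=(\log t)^{\alpha/2+o(1)},\qquad \alpha=\lambda_1^*=\frac1{2\cos(\varphi/2)}.$$

Every exponent in $(1/\sqrt2,1)$ therefore occurs.

At $\varphi=2\pi/3$ we have $\alpha=1$ but $\omega_2^*=0$, so (4) fails. Part 5 fails too. If it held, Lemma A.2(c) would make $\|\hat\theta'\|$ integrable in $\tau$. Then (10) below would make $\lambda-\lambda^*$ integrable, and $(\log\|w_2\|)'=\lambda_1$ would give $\omega_2^*>0$.

## 6 RELATED WORK

The closest work is Phuong & Lampert (2021), from which we take the idea of reducing late training to linear subnetworks. Wang & Pilanci (2022) and Min et al. (2024; 2025) refine and extend it within orthogonally separable data. Other detailed analyses require symmetric separable data (Lyu et al., 2021), orthogonal inputs (Boursier et al., 2022) or nearly orthogonal inputs (Kou et al., 2023).

For general data we build on Lyu & Li (2020) and Ji & Telgarsky (2020). The latter also prove gradient alignment, and a margin guarantee relative to the limiting directions. Both need locally Lipschitz gradients, which excludes ReLU. Chizat & Bach (2020) relate neuron growth to dual feasibility at infinite width, but assume that the dual variables converge. Excluding a null set of datasets in order to control the dual goes back to Soudry et al. (2018).

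Fixed activations are a hypothesis in the matrix invariances of Le & Jegelka (2022), and part of the model in Lippl et al. (2022). Pérez-Corral et al. (2026) investigate their stabilisation during training. Convex programs like (6) appear in Pilanci & Ergen (2020), and their solution sets are studied by Mishkin & Pilanci (2023).

With uniform weights, $G_\lambda$ is the function through which Maennel et al. (2018) define extremal sectors. Lemma 3 is a late-phase counterpart of their alignment argument and those of Boursier & Flammarion (2024) and Kumar & Haupt (2024). The dimension count in Lemma 1 is in the spirit of generic semialgebraic optimisation (Drusvyatskiy et al., 2016). Lemma 4 is related to finite-time identification for subgradient curves (Lewis & Tian, 2022).

## 7 CONCLUSION

On almost every dataset, the diverging part of a two-layer ReLU network that fits its labels becomes a linear ensemble after a finite time. One dual vector, drawn from a finite set, determines the possible neuron directions and their growth rates. To our knowledge, neither freezing nor a rate of directional convergence was previously known for such networks on general data.

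It remains open whether a convergent neuron can switch infinitely often, and whether a similar description holds for deeper networks.

## A BASIC LEMMAS

Below, $c,C>0$ may depend on the trajectory and may change from line to line. Statements involving derivatives or gates hold for almost all sufficiently large $\tau$.

We repeatedly use the following consequence of Cauchy–Schwarz on unit intervals. If $\int_\tau^\infty\psi^2$ decays exponentially, then so does $\int_\tau^\infty|\psi|$.

### A.1 LEMMAS ABOUT GATES

**Lemma A.1.** *Let $(s,u)$ be a pair, $A=A(s,u)$ and $\kappa,\tilde\kappa\in\Gamma(u)$.*

(a) *$sP_ug_\lambda(\kappa)=A\lambda$ and $A^\top u=h(s,u)$.*

(b) *If $(s,u)$ is $\lambda$-critical with value $\alpha$, then $A\lambda=\alpha u$. Each $\lambda$ has finitely many critical pairs of nonzero value.*

(c) *$\Gamma(w)\subseteq\Gamma(u)$ for all $w$ near $u$.*

(d) *$g_\lambda(\kappa)-g_\lambda(\tilde\kappa)$ is orthogonal to $u$. Under (G1), its norm is at least $c\max_i|\lambda_i||\kappa_i-\tilde\kappa_i|$.*

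*Proof.* Let $Z=\{i:u^\top x_i=0\}$. Outside $Z$, every gate at $u$ or at a nearby point equals $\mathbb 1\{u^\top x_i>0\}$. This gives (c). Since $P_uu=u$ and $P_ux_i=0$ for $i\in Z$, it also gives (a).

Applying $P_u$ to (3) gives $A\lambda=\alpha u$. For $\alpha\ne0$ we get $u=\pm A\lambda/\|A\lambda\|$, and there are finitely many types. This proves (b).

The difference in (d) is a combination of the $x_i$ with $i\in Z$. These lie in $u^\perp$, so by (G1) they are fewer than $d$ and linearly independent. $\square$

### A.2 TRAINING DYNAMICS

An absolutely continuous function $z$ has $z'=0$ almost everywhere on $\{z=0\}$. So, almost everywhere, $\rho(z)'=\kappa z'$ for every $\kappa\in\partial\rho(z)$. It follows that

$$\big(a_j\rho(w_j^\top x_i)\big)'=\kappa_{ji}\,x_i^\top\beta_j',\qquad\text{where }\beta_j=a_jw_j. \tag{8}$$

By (7),

$$\beta_j'=a_j^2\,g_\lambda(\kappa_j)+w_jw_j^\top g_\lambda(\kappa_j). \tag{9}$$

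Define $\pi_i=e^{-q_i}/\sum_ke^{-q_k}$ and $\tilde\gamma=-2e^{-2\tau}\log\sum_ke^{-q_k}$.

**Lemma A.2.** *Along any fitting trajectory:*

(a) *$\lambda^\top m=1$, $\lambda$ is bounded, $q'=O(e^{2\tau})$ and $\sum_j\omega_j=1+O(e^{-2\tau})$.*

(b) *$\lambda_i(m_i-\gamma)=O(e^{-2\tau})$ and $\gamma\lambda=\pi+O(e^{-2\tau})$. In particular, $\lambda_i=O(e^{-2\tau})$ for $i\notin I_0$.*

(c) *$\tilde\gamma=\gamma+O(e^{-2\tau})$ and $\tilde\gamma'=2\gamma\|\hat\theta'\|^2+O(e^{-2\tau})$.*

(d) *$e^{2\tau}\sim(2/\gamma^*)\log t$.*

*Proof.* (a) The identity follows from the definition of $\lambda$, and gives $\|\lambda\|_1\le1/\gamma$. The bound on $q'$ follows from (8) and (9). For the masses, use $(|a_j|-\|w_j\|)^2\le|a_j^2-\|w_j\|^2|$, whose right side is constant.

(b) Let $q_{\min}=\gamma e^{2\tau}/2$. We have $\lambda_i/\|\lambda\|_1=\pi_i(1+O(e^{-q_{\min}}))$ and $\pi_i(q_i-q_{\min})\le1$. This gives the first estimate. Summing it over $i$ gives $\gamma\|\lambda\|_1=1+O(e^{-2\tau})$, and the second follows.

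(c) The first estimate holds because $-\log\sum_ke^{-q_k}$ is within $\log n$ of $q_{\min}$. Next, $\tilde\gamma'=-2\tilde\gamma+2e^{-2\tau}\pi^\top q'$. Equations (7)–(9) and $\theta=e^\tau\hat\theta$ give

$$\lambda^\top q'=\|\theta'\|^2=e^{2\tau}(1+\|\hat\theta'\|^2).$$

Substituting $\pi=\gamma\lambda+O(e^{-2\tau})$ proves the claim.

(d) For $S=\|\theta\|^2$ we have $\dot S=4\mu^\top q=\exp(-(\gamma^*/2+o(1))S)$. Integrating $dt/dS$ gives $\log t\sim\gamma^*S/2$. $\square$

## B PROOFS OF MAIN RESULTS

From B.2 on, we abbreviate $G=G_{\lambda^*}$, $g=g_{\lambda^*}$ and $\delta=\lambda-\lambda^*$.

### B.1 PROOF OF LEMMA 1

Property (G1) fails only on a proper algebraic set.

By Lemma A.1(b), members of a stationary ensemble that have the same type coincide, so they can be merged. It therefore suffices to consider ensembles with at most $2\cdot3^n$ members. By the Tarski–Seidenberg theorem, the sets of $X$ on which (G2), (G3) or (G4) fails are semialgebraic, hence measurable.

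**Rescaling.** Fix any $X$, and for $b\in(0,\infty)^n$ let $X_b$ have columns $x_i/b_i$. We show that $X_b$ satisfies (G2) and (G3) for almost every $b$. By Fubini's theorem, there is then a $b$ for which $X_b$ satisfies them for almost every $X$. This suffices, because $X\mapsto X_b$ is a linear isomorphism.

Fix a nonempty set $I_0\subseteq[n]$. For each type $k$, let $B_k$ be the matrix $A$ of that type for $X$, restricted to the columns in $I_0$. Rescaling preserves types and projections, and divides column $i$ of $A$ by $b_i$.

Consider a stationary ensemble for $X_b$ with tight set $I_0$, indexed by its set of types $\mathcal F$. Put $z=(\lambda_i/b_i)_{i\in I_0}$. Lemma A.1 gives

$$\|B_kz\|=1\ \text{ for }k\in\mathcal F,\qquad b_{I_0}=\sum_{k\in\mathcal F}\frac{\omega_k}{\gamma}B_k^\top B_kz.$$

**Property (G2).** There are finitely many subspaces of the form $\sum_{k\in\mathcal F}\operatorname{range}B_k^\top$. Exclude every $b$ for which $b_{I_0}$ lies in a proper one. For the remaining $b$, the subspace belonging to our ensemble is all of $\mathbb R^{I_0}$. Hence $\bigcap_{k\in\mathcal F}\ker B_k=\{0\}$, which is (G2).

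**Property (G3).** Consider the finite family of polynomials in $z$ consisting of $\frac12(\|B_kz\|^2-1)$ for all types $k$, and $z_i$ for $i\in I_0$. By semialgebraic stratification (Bochnak et al., 1998, Chapter 9), $\mathbb R^{I_0}$ splits into finitely many smooth manifolds $M$ on each of which

- every polynomial vanishes either everywhere or nowhere, and
- the gradients of every subfamily have constant rank.

Take a subfamily that vanishes on $M$ and whose gradients have rank $r$. These gradients are normal to $M$, so $\dim M+r\le|I_0|$. The union of their spans over $z\in M$ is a smooth image of a vector bundle of dimension $\dim M+r$. It is therefore null if the inequality is strict. Exclude every $b$ for which $b_{I_0}$ lies in one of these finitely many null sets.

For our ensemble, $b_{I_0}$ lies in the span of the gradients $B_k^\top B_kz$, $k\in\mathcal F$. So these gradients span the whole normal space at $z$. That space contains the gradient of every polynomial in the family that vanishes at $z$.

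In particular, it contains $e_i$ when $i\in I_0$ and $\lambda_i=0$. It also contains $B_k^\top B_kz=B_k^\top u$ when $(s,u)$ is a critical pair of type $k$ and value 1. Dividing coordinate $i$ by $b_i$ gives (G3).

**Property (G5).** We show that it follows from (G2). Suppose two stationary ensembles have the same tight set and the same types, with dual vectors $\lambda$ and $\tilde\lambda$. Using the masses and margins of the first, and writing $A_j=A(s_j,u_j)$,

$$\gamma\|\tilde\lambda\|_1=\tilde\lambda^\top m=\sum_j\omega_j(A_j\lambda)^\top(A_j\tilde\lambda)\le1=\gamma\|\lambda\|_1,$$

since all $A_j\lambda$ and $A_j\tilde\lambda$ are unit vectors. By symmetry $\|\lambda\|_1=\|\tilde\lambda\|_1$, so equality holds. Thus $A_j\lambda=A_j\tilde\lambda$ for all $j$, and (G2) gives $\lambda=\tilde\lambda$. There are finitely many choices of tight set and types.

**Property (G4).** Suppose $\lambda_i=0$. Deleting example $i$ leaves a stationary ensemble for the remaining data $X_{-i}$, and critical pairs remain critical with the same value.

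For almost every $X_{-i}$, property (G5) and Lemma A.1(b) place all resulting critical directions of nonzero value in a finite set that depends only on $X_{-i}$. Almost every $x_i$ is orthogonal to none of them. Fubini's theorem completes the proof. $\square$

### B.2 PROOF OF LEMMA 2

For $j\in\mathcal J^*$, choose $\kappa_j^*\in\Gamma(u_j^*)$ with $g(\kappa_j^*)=s_ju_j^*$. Put

$$\xi_j=g_\lambda(\kappa_j)-g(\kappa_j^*),\qquad \xi=\max_{j\in\mathcal J^*}\|\xi_j\|.$$

Eventually $\kappa_j\in\Gamma(u_j^*)$, so $s_jP_{u_j^*}\xi_j=A(s_j,u_j^*)\delta$. By (G2) and Lemma A.2(b),

$$\|\delta\|\le C(\xi+e^{-2\tau}). \tag{10}$$

Let $\pi^*=\gamma^*\lambda^*$. This is a probability vector, and $\pi-\pi^*=\gamma^*\delta+o(1)$. Our Lyapunov function is $\Psi=K-E$, where

$$K=\sum_{i\in I}\lambda_i^*\log\frac{\pi_i^*}{\pi_i}\ge0,\qquad E=\sum_{j\in\mathcal J^*}a_j\big(G(w_j)-w_j^\top g(\kappa_j^*)\big).$$

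The first term is a scaled relative entropy. The second measures the failure of the gates to be frozen.

We have $K=\sum_i\lambda_i^*(q_i-q_{\min})+O(1)$ with $I\subseteq I_0$, and $G(u_j^*)=u_j^{*\top}g(\kappa_j^*)$. Therefore

$$\Psi=o(e^{2\tau}). \tag{11}$$

**Step 1: $\Psi$ decreases when $\xi$ is large.** By Lemma A.2,

$$K'=(\lambda^*-\pi/\gamma^*)^\top q'=-\delta^\top q'+o(e^{2\tau}).$$

By (9), neurons outside $\mathcal J^*$ contribute $o(e^{2\tau})$ to $q'$. So (8) gives

$$K'=\sum_{j\in\mathcal J^*}\beta_j'^\top\big(g(\kappa_j)-g_\lambda(\kappa_j)\big)+o(e^{2\tau}),\qquad E'=\sum_{j\in\mathcal J^*}\beta_j'^\top\big(g(\kappa_j)-g(\kappa_j^*)\big).$$

Subtracting, $\Psi'=-\sum_{j\in\mathcal J^*}\beta_j'^\top\xi_j+o(e^{2\tau})$.

For $j\in\mathcal J^*$, both $a_j^2$ and $\|w_j\|^2$ equal $\frac12e^{2\tau}(\omega_j^*+o(1))$. Substituting $g_\lambda(\kappa_j)=s_ju_j^*+\xi_j$ into (9),

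$$e^{-2\tau}\beta_j'^\top\xi_j=\omega_j^*s_ju_j^{*\top}\xi_j+\tfrac12\omega_j^*\big(\|\xi_j\|^2+(u_j^{*\top}\xi_j)^2\big)+o(1).$$

Since $\kappa_j\in\Gamma(u_j^*)$, the linear terms sum to

$$\sum_{j\in\mathcal J^*}\omega_j^*\big(s_jG_\lambda(u_j^*)-1\big)=\lambda^\top m^*-1=\lambda^\top(m^*-m)=o(1).$$

Hence

$$\Psi'\le e^{2\tau}\big(-c\,\xi^2+o(1)\big). \tag{12}$$

**Step 2: $\Psi$ is small when $\xi$ is small.** Fix a small $\epsilon>0$, and consider a late time at which $\xi\le\epsilon$. The constants in this step do not depend on $\epsilon$.

By (10), $\|\delta\|\le C\epsilon$. Thus $\|\pi-\pi^*\|\le C\epsilon$, and so $K\le C\epsilon$.

Also $\|g(\kappa_j)-g(\kappa_j^*)\|\le C\epsilon$ for $j\in\mathcal J^*$. Lemma A.1(d) gives $|\kappa_{ji}-\kappa_{ji}^*|\le C\epsilon$ for $i\in I$. If $w_j^\top x_i\ne0$, then $\kappa_{ji}\in\{0,1\}$. As the $\kappa_{ji}^*$ are fixed numbers, for small $\epsilon$ this forces $\kappa_{ji}=\kappa_{ji}^*$.

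It follows that $\rho(w_j^\top x_i)=\kappa_{ji}^*w_j^\top x_i$ for all $i\in I$ and $j\in\mathcal J^*$. So $E=0$, and $0\le\Psi\le C\epsilon$.

**Step 3: conclusion.** By Steps 1 and 2, at almost every late time with $\Psi\notin[0,C\epsilon]$ we have $\Psi'\le-c\epsilon^2e^{2\tau}$.

If $\Psi$ were negative at a late time, it would keep decreasing at this rate, contradicting (11). So $\Psi$ is eventually nonnegative. It must then enter $[0,C\epsilon]$ and stay there. Since $\epsilon$ was arbitrary, $\Psi\to0$.

As $q'=O(e^{2\tau})$, the vector $\pi$ is Lipschitz as a function of $S=e^{2\tau}$. Suppose that $\|\pi-\pi^*\|\ge2\epsilon$ at arbitrarily late times. Then $\|\pi-\pi^*\|\ge\epsilon$ on arbitrarily late $S$-intervals of length $c\epsilon$. On these intervals $\xi\ge c\epsilon$ by (10), so $\Psi$ drops by at least $c\epsilon^3$ by (12). This contradicts $\Psi\to0$. Hence $\pi\to\pi^*$ and $\lambda\to\lambda^*$. $\square$

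### B.3 PROOF OF LEMMA 3

Omit the neuron index, and write $\hat\phi=\phi/\|\phi\|=(\hat a,\hat w)$. Define

$$V=2\hat aG(\hat w),\qquad D=\big(G(\hat w),\,\hat a\,g(\kappa)\big),\qquad F=D-V\hat\phi.$$

Since $D^\top\hat\phi=V$, the vector $F$ is the part of $D$ tangent to the sphere. Equation (7) says that $\phi'=\|\phi\|(D+O(\|\delta\|))$. Therefore

$$(\log\|\phi\|)'=V+O(\|\delta\|),\qquad \hat\phi'=F+O(\|\delta\|),\qquad V'=2F^\top\hat\phi'. \tag{13}$$

Let $\mathcal C$ be the compact set of unit vectors $\hat\phi$ at which $F=0$ for some admissible gate. At such a point, $G(\hat w)=V\hat a$ and $\hat ag(\kappa)=V\hat w$. Hence $V\hat a^2=V\|\hat w\|^2$.

If $V\ne0$, the point is therefore $(s,u)/\sqrt2$ for a critical pair of value $V$. There are finitely many such points, so $V$ takes finitely many values on $\mathcal C$.

The graph of $\Gamma$ is closed, so $\|F\|$ is bounded below outside any neighbourhood of $\mathcal C$. Since $\delta\to0$, at late times outside that neighbourhood we have

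$$V'\ge c\qquad\text{and}\qquad V'\ge c\|\hat\phi'\|. \tag{14}$$

Thus $V$ eventually cannot cross downwards any closed interval free of critical values. So $V$ has a limit $\alpha$. By (13), $\tau^{-1}\log\|\phi\|\to\alpha$, and $\|\phi\|\le e^\tau$ gives $\alpha\le1$.

By (14), $\hat\phi$ has a limit point in $\mathcal C$. If $\alpha\ne0$, this point is isolated in $\mathcal C$. Each late passage through a given small annulus around it raises $V$ by a fixed amount, again by (14). Since $V$ converges, there are finitely many passages. Hence $\hat\phi$ converges to that point. $\square$

### B.4 PROOF OF LEMMA 4

Omit the neuron index. Eventually $\kappa\in\Gamma(u^*)$. Put

$$\varrho=\frac{|a|}{\|w\|},\qquad \zeta=s\big(g(\kappa)-g(\kappa^*)\big),\qquad \chi=s\big(G(u)-u^\top g(\kappa^*)\big)=\zeta^\top u.$$

Then $\chi\to0$, and the chain rule of Section A.2 gives $\chi'=\zeta^\top u'$. By Lemma A.1(d), $\zeta\perp u^*$. So (7) gives

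$$u'=\varrho\,(\mathrm{Id}-uu^\top)\big(\alpha u^*+\zeta+O(\|\delta\|)\big)=\varrho\zeta+o(1). \tag{15}$$

Consider the closed cone

$$\mathcal K=\{v:\rho(v^\top x_i)=\kappa_i^*v^\top x_i\text{ for all }i\in I\}.$$

If $u\notin\mathcal K$, then some $i\in I$ has $\kappa_i\in\{0,1\}\setminus\{\kappa_i^*\}$. Lemma A.1(d) gives $\|\zeta\|\ge c$, so $\chi'\ge c$ by (15). At times when $u\in\mathcal K$ we have $\chi=0$, so $\chi'=0$ at almost all of them.

Hence $\chi$ is eventually nondecreasing. As it tends to zero, it is nonpositive. While negative, it increases at rate at least $c$. So it reaches zero at a finite time and stays there. From then on, $u\in\mathcal K$ almost everywhere, and by continuity everywhere.

If $\alpha\ne0$ and $i\notin I$, then $u^{*\top}x_i\ne0$ by (G4). The claim for such $i$ follows from $u\to u^*$. $\square$

### B.5 PROOF OF LEMMA 5

Let $\mathcal J_1=\{j:\alpha_j=1\}$. This set contains $\mathcal J^*$, but we do not yet know that the two are equal. Sums over $j$ in this proof run over $\mathcal J_1$.

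By Lemma 3, we can choose $\varepsilon=e^{-c_0\tau}$, with $0<c_0\le1$, such that all neurons outside $\mathcal J_1$ have mass $O(\varepsilon)$. For $j\in\mathcal J_1$, put

$$h_j=h(s_j,u_j^*),\qquad \eta_j=u_j-u_j^*,\qquad r_j=s_jg_\lambda(\kappa_j)-u_j.$$

Define

$$H^2=\sum_j\omega_j\|\eta_j\|^2,\qquad \nu^2=\sum_j\omega_j\|r_j\|^2,\qquad \Delta=1-\tilde\gamma/\gamma^*,\qquad \bar\Delta=|\Delta|+\varepsilon.$$

From $w_j'-w_j=|a_j|r_j+(|a_j|-\|w_j\|)u_j$ and $\hat\theta'=e^{-\tau}(\theta'-\theta)$, together with Lemma A.2(c), we get

$$\nu^2\le C(\|\hat\theta'\|^2+\varepsilon),\qquad \Delta'\le-c\|\hat\theta'\|^2+C\varepsilon. \tag{16}$$

We will show that $\bar\Delta\le C(\nu^2+\varepsilon)$.

**Step 1: the deficit controls the directions.** By Lemma 4, $s_jG(u_j)=u_j^\top u_j^*=1-\frac12\|\eta_j\|^2$. Hence

$$\gamma/\gamma^*\le\lambda^{*\top}m=1-\tfrac12H^2+O(\varepsilon).$$

This gives $H^2\le2\Delta+C\varepsilon$, and therefore

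$$H^2\le C\bar\Delta,\qquad \bar\Delta\le\Delta+C\varepsilon. \tag{17}$$

**Step 2: the dual error along $\mathcal R$.** Since $\kappa_j\in\Gamma(u_j^*)$,

$$h_j^\top\delta=(u_j+r_j)^\top u_j^*-1=r_j^\top u_j^*-\tfrac12\|\eta_j\|^2. \tag{18}$$

For $j\in\mathcal J^*$ the masses are bounded below, so this is $O(\nu+\bar\Delta)$. For $i\notin I_0$ we have $\delta_i=O(\varepsilon)$. Let $\Pi$ be the orthogonal projection onto the space $\mathcal R$ of (G3). We conclude that

$$\|\Pi\delta\|\le C(\nu+\bar\Delta). \tag{19}$$

**Step 3: the speed controls the deficit.** By Lemma A.2(b),

$$m^{*\top}\delta\ge\gamma^*\|\lambda\|_1-1=\gamma^*/\gamma-1+O(\varepsilon)\ge\Delta-C\varepsilon. \tag{20}$$

Write $m^*=\hat m+z$, where $\hat m=\sum_j\omega_jh_j$. We bound the two contributions to $m^{*\top}\delta$ in turn.

First, $\sum_j\omega_jr_j^\top u_j=\lambda^\top m-1+O(\varepsilon)=O(\varepsilon)$. So (18) gives

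$$\hat m^\top\delta=-\sum_j\omega_j\big(r_j^\top\eta_j+\tfrac12\|\eta_j\|^2\big)+O(\varepsilon)\le\tfrac12\nu^2+C\varepsilon. \tag{21}$$

Second, (G3) shows that $z\in\mathcal R$, and that $e_i\in\mathcal R$ for all $i\notin I$. So the vector $z_I$, obtained by setting the coordinates outside $I$ to zero, also lies in $\mathcal R$. Moreover $\|\hat m-m\|\le C(H+\varepsilon)\le C\bar\Delta^{1/2}$. There are three kinds of coordinates.

- For $i\in I$, $\lambda_i$ is bounded below, so $m_i=\gamma+O(\varepsilon)$. Thus $\|z_I\|\le C\bar\Delta^{1/2}$ and $z_I^\top\delta\le C\bar\Delta^{1/2}\|\Pi\delta\|$.
- For $i\in I_0\setminus I$, the bound $m_i\ge\gamma$ gives $z_i=\gamma^*-\hat m_i\le C\bar\Delta^{1/2}$. Also $0\le\delta_i=e_i^\top\Pi\delta\le\|\Pi\delta\|$.
- For $i\notin I_0$, we have $z_i\delta_i=O(\varepsilon)$.

Combining these with (17) and (19)–(21),

$$\bar\Delta\le\tfrac12\nu^2+C\bar\Delta^{1/2}(\nu+\bar\Delta)+C\varepsilon.$$

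Since $\bar\Delta\to0$, Young's inequality yields $\bar\Delta\le C(\nu^2+\varepsilon)$.

**Step 4: conclusion.** Now (16) gives $\Delta'\le-c\Delta+C\varepsilon$. By Grönwall's inequality and (17), $\bar\Delta$ and $H$ decay exponentially.

Integrating (16) shows that $\int_\tau^\infty(\|\hat\theta'\|^2+\nu^2)$ decays exponentially, and hence so does $\int_\tau^\infty(\|\hat\theta'\|+\nu)$. This bounds $\|\hat\theta-\hat\theta^*\|$.

Finally, $\xi_j=s_j(r_j+\eta_j)$ for $j\in\mathcal J^*$. So (10) gives $\|\delta\|\le C(\nu+H+\varepsilon)$, which bounds $\int_\tau^\infty\|\delta\|$. $\square$

### B.6 PROOF OF LEMMA 6

Omit the neuron index, and use the notation of B.3 and B.4.

**Case $\alpha\ne0$.** Recall that $a^2-\|w\|^2$ is constant. If $\alpha>0$, this gives $\varrho=1+O(e^{-c\tau})$. If $\alpha<0$, then $\phi\to0$, so the constant is zero and $\varrho=1$.

After freezing, $\zeta^\top u=\chi=0$ and $\zeta^\top u^*=0$. With $\psi=u^\top u^*$, equation (15) gives

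$$\psi'=\varrho\alpha(1-\psi^2)+O(\|\delta\|).$$

We know that $\psi\to1$ and that $\|\delta\|$ is integrable. The first term has constant sign, so $\int^\infty(1-\psi)<\infty$. Therefore

$$(\log\|w\|)'-\alpha=\alpha(\varrho\psi-1)+O(\|\delta\|)$$

is integrable. Thus $e^{-\alpha\tau}\|w\|$ has a finite positive limit, and Lemma 3 supplies the direction.

**Case $\alpha=0$.** If $G(\hat w)\ne0$, then the compact set $g(\Gamma(\hat w))$ does not contain zero. There are finitely many such sets, so $\|g(\kappa)\|\ge c$. Hence

$$\|D\|^2=G(\hat w)^2+\hat a^2\|g(\kappa)\|^2\ge c|V|,$$

and this holds trivially if $G(\hat w)=0$. Since $\|F\|^2=\|D\|^2-V^2$ and $V\to0$, eventually

$$|V|\le C\|F\|^2,\qquad \|D\|\le C\|F\|.$$

By (13), $V'\ge\|F\|^2-C\|\delta\|^2$. Let $Y(\tau)=\int_\tau^\infty\|F\|^2$. Integrating and using Lemma 5,

$$Y\le-V+Ce^{-c\tau}\le-CY'+Ce^{-c\tau}.$$

So $Y$ decays exponentially, and $\|F\|$ is integrable. It follows that $\|\phi'\|/\|\phi\|\le C(\|F\|+\|\delta\|)$ is integrable, so $\phi$ converges to a nonzero limit $(a^*,w^*)$.

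By B.3, the direction of this limit lies in $\mathcal C$ and has $V=0$. Thus $a^*g(\kappa^*)=0$ for some $\kappa^*\in\Gamma(w^*)$. $\square$

### B.7 PROOF OF COROLLARY 1

It suffices to show that the trajectory fits. This is a standard kernel argument, and its constants do not depend on $p$.

By (G1) and $d\ge2$, the hyperplanes $x_i^\perp$ are distinct. Each function $w\mapsto\rho(w^\top x_i)$ has a kink only along its own hyperplane, so these functions are linearly independent.

Let $\Phi=(\rho(w_j^\top x_i))\in\mathbb R^{p\times n}$. By the law of large numbers, $\Phi^\top\Phi/p$ at initialisation converges to a positive definite matrix. Moreover, $\Phi$ is Lipschitz in $\theta$ with constant $\|X\|$. So, with probability tending to one, its least singular value is at least $c\sqrt p$ throughout the unit ball around $\theta(0)$.

While $\ell\ge\log2$, some $\mu_i$ is at least $1-2^{-1/n}$. Inside the ball we then have $\|\dot\theta\|\ge\|\dot a\|\ge c\sqrt p$. Since $\dot\ell=-\|\dot\theta\|^2$, the trajectory must fit or leave the ball in finite time, and its length until then is at most $\ell(\theta(0))/(c\sqrt p)$.

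Finally, $\mathbb E f_{\theta(0)}(x_i)^2=O(1)$, so $\mathbb E\,\ell(\theta(0))=O(1)$. By Markov's inequality, the length is less than one with probability tending to one. On this event the trajectory fits before leaving the ball. $\square$
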